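# Learning Mixed Multinomial Logits from the Optimal Number of Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed multinomial logit (MMNL) model describes a population of several types, each choosing by its own logit rule. Hu, Simchi-Levi and Yan (2022) state a guarantee for learning an $\epsilon$-standard model from $O(\epsilon^{-2}\log(1/\delta))$ choices per decision maker, without bounding the number of decision makers. We give a polynomial-time algorithm that needs only $O(\epsilon^{-2})$ choices from each of $O(\epsilon^{-2}\log(1/\delta))$ decision makers. It finds the exact number of types and recovers every weight and choice vector. Both the number of decision makers and the total number of choices are optimal up to constant factors, uniformly in the numbers of types and items. We also show that, with polynomially many decision makers, the history length that is necessary and sufficient is $\epsilon^{-2}(\log\log\frac1\epsilon)^{\Theta(1)}/\log\frac1\epsilon$. Such histories are too short to reveal an individual's type reliably.

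## 1 Introduction

The multinomial logit (MNL) model is a standard description of choice among finitely many items. When tastes differ across a population, one uses a mixture of such models [McFadden and Train, 2000]. Pricing and recommendation then require the individual components of the mixture, which aggregate market shares do not determine.

Hu et al. [2022] study this problem with panel data, in which each of $N$ decision makers makes $T$ choices. They group people whose empirical choice distributions are close. This requires histories long enough to classify individuals. It leaves open how many people are needed, and whether shorter histories would suffice.

We answer both questions with the *Signed Median Spectral* (SMS) algorithm. First, we determine the optimal number of decision makers and the optimal total number of choices, with no logarithmic loss. Second, we quantify how many extra decision makers are needed when histories are too short for classification.

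### 1.1 Preliminaries

There are $M$ items with features $z_1,\dots,z_M$, and $K$ types. Type $k$ has weight $\alpha_k$ and choice probability vector $q_k$, where $q_{kj}\propto\exp(\beta_k^\top z_j)$. Its cumulative distribution function (CDF) is $F_k(x)=\sum_{j\le x}q_{kj}$. Each decision maker independently draws a hidden type from $\alpha$ and then makes $T$ independent choices from that type's vector.

We write $\|\cdot\|$ for the Euclidean or operator norm. The Kolmogorov–Smirnov (KS) distance between two types is $\|F_k-F_{k'}\|_\infty$. The letters $C$ and $c_0$ denote positive absolute constants, which may change between occurrences.

### 1.2 Background

#### 1.2.1 Related Work

The closest work is Theorem 1 of Hu et al. [2022], which builds on the Frank–Wolfe method of Jagabathula et al. [2020]. It assumes $M\ge K$, uses $T=O(\epsilon^{-2}\log(1/\delta))$, and may return more than $K$ components. Its argument for the weights infers linear independence of the $q_k$ from their separation. Three collinear vectors show that this inference can fail, and we use neither that theorem nor linear independence.

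Panel data are a case of grouped samples. Here $T=2K-1$ identifies any mixture [Rabani et al., 2014; Vandermeulen and Scott, 2019], but the general algorithms need $N$ exponential in $K$ [Gordon et al., 2020; Fan and Li, 2023]. In our setting $K$ can be as large as $1/\epsilon$. Three choices suffice for linearly independent components [Anandkumar et al., 2012], at a cost governed by a condition number that separation does not control. Wei and Nguyen [2022] obtain nearly parametric rates, with constants depending on the true mixture.

#### 1.2.2 Coin and Gaussian Mixtures

For two items, the model is a mixture of coins. Lee and Valiant [2021] estimate the share of coins with bias at least $\frac12+\Delta$ when all others have bias at most $\frac12-\Delta$. For a constant share and accuracy $\eta$, they show that $\Theta(\Delta^{-2}\eta^{-2}\log(1/\delta))$ flips are necessary and sufficient, even with adaptive sampling. We attain this total for arbitrarily many unknown types and items. Vinayak et al. [2019] show that a population of coins can be estimated in Wasserstein distance below the individual noise level $T^{-1/2}$.

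For spherical Gaussians in high dimension, polynomial sample complexity requires a separation of order $\sqrt{\log K}$ standard deviations [Regev and Vijayaraghavan, 2017]. Qiao et al. [2022] use Fourier methods to go below this in low dimension. We use the same general idea of deconvolution, and obtain bounds free of both $K$ and the dimension.

#### 1.2.3 Motivation

A firm can usually enlarge a panel more easily than it can lengthen its customers' histories. The direct approach, clustering empirical CDFs, uses $T$ of order $\epsilon^{-2}\log(1/\epsilon)$ to make the misclassified share smaller than $\epsilon$. With shorter histories, stray members of a common type can outnumber all members of a rare one. An optimal method must therefore correct for misclassification.

### 1.3 Main Results

**Definition 1.** *Let $\Delta,w\in(0,1]$. A model is $(\Delta,w)$-separated if $\alpha_k\ge w$ for all $k$ and $\|F_k-F_{k'}\|_\infty\ge\Delta$ for all $k\ne k'$. An output recovers it to accuracy $\eta$ if it has exactly $K$ components and, after relabeling,*
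$$|\hat\alpha_k-\alpha_k|<\eta,\qquad \|\hat q_k-q_k\|<\eta\Delta/w\qquad\text{for all }k.$$

The $\epsilon$-*standard* models of Hu et al. are the $(\epsilon,\epsilon)$-separated models whose logit coefficients are bounded by $1/\epsilon$. For them we take $\Delta=w=\epsilon$. Recovery to accuracy $\epsilon$ then implies the conclusion of their Theorem 1.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $0<\eta\le w$, $0<\delta\le1/8$ and $u=1/(T\Delta^2)$. Suppose that*
$$T\ge \frac C\Delta\log^3\frac2{w\Delta},\qquad N\ge \exp\!\big(C(2+u)\log^6(2+u)\big)\,\frac{\log(1/\delta)}{\eta^2}.\tag{1}$$
*Given $\Delta,w,\eta,\delta$, Algorithm 1 recovers any $(\Delta,w)$-separated model to accuracy $\eta$ with probability at least $1-\delta$. It does not need $K$, and it runs in time polynomial in $N,T,M$.*

Running time counts real arithmetic, elementary functions and eigendecompositions. The exponential factor in (1) is necessary, up to the power of the logarithm.

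**Theorem 2.** *Let $0<\eta\le\epsilon\le c_0$, $0<\delta\le1/8$ and $u=1/(T\epsilon^2)$. Any algorithm that recovers every $\epsilon$-standard model to accuracy $\eta$ with probability at least $1-\delta$ needs*
$$N\ge c_0\,e^{c_0u}\,\eta^{-2}\log(1/\delta).$$
*If $1\le u\le\log(1/\epsilon)$, the factor $e^{c_0u}$ can be replaced by $e^{c_0u\log u}$.*

**Corollary 1.** *Consider recovery of $\epsilon$-standard models to accuracy $\epsilon$, as $\epsilon\to0$.*

1. *For any fixed $b>0$, $T=\lceil b\epsilon^{-2}\rceil$ and $N=O_b(\epsilon^{-2}\log(1/\delta))$ suffice. No value of $T$ permits a smaller order of $N$.*
2. *The least sufficient total $NT$ is $\Theta(\epsilon^{-4}\log(1/\delta))$.*
3. *Fix $b>2$ and $\delta=1/8$. The least $T$ for which $N\le\epsilon^{-b}$ suffices satisfies*
$$\Omega_b\!\left(\frac{\log\log(1/\epsilon)}{\epsilon^2\log(1/\epsilon)}\right)\le T\le O_b\!\left(\frac{(\log\log(1/\epsilon))^6}{\epsilon^2\log(1/\epsilon)}\right).$$

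Section 2 presents SMS, and Section 3 constructs the features it takes as input. Section 4 states the intermediate results. All proofs are in Appendix A.

## 2 Signed Median Spectral Algorithm

Cut each history into four blocks of $m=\lfloor T/4\rfloor$ choices. Set $D=\lceil\log_2(400/\Delta)\rceil$ and $\rho=2^{-D}$, so that $\Delta\ge400\rho$.

Algorithm 2 supplies a randomized map $\phi$ from blocks to vectors, a list of candidate CDFs called *centers*, and a test vector $h_c$ for each center $c$. For one decision maker, let $\phi_1,\phi_2,\phi_3$ be the features of the first three blocks. Let $Y,Y'\in\mathbb R^M$ be the choice frequencies in blocks three and four. Put $\kappa(y',y)=\exp(-m\|y'-y\|^2/2)$.

**Algorithm 1: SMS.** Perform steps 1–5 on each of $\Theta(\log(1/\delta))$ disjoint, equally sized groups of decision makers.

1. Run Algorithm 2. Let $\hat{\mathbb E}$ denote the average over the $n$ members of the group that it did not use.
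2. Put $\omega_x=\langle x,\phi_1\rangle\langle x,\phi_2\rangle$, $\hat M_2(x)=\hat{\mathbb E}\,\omega_x$ and $\hat M_3(x;h)=\hat{\mathbb E}\,\omega_x\langle h,\phi_3\rangle$. Let $\mathcal S$ be the span of the eigenvectors of the quadratic form $\hat M_2$ with eigenvalue at least $2w$.
3. For each center $c$, compute $R_c=\max_{0\ne x\in\mathcal S}\hat M_3(x;h_c)/\hat M_2(x)$ and a maximizer $x_c$.
4. Scan the centers with $R_c\ge0.9$. Select each one whose sup-distance from all previously selected centers exceeds $102\rho$.
5. For each selected $c$, put $x=x_c$ and
$$\hat s(y)=\hat{\mathbb E}\,\omega_x\kappa(Y,y),\qquad \hat t(y)=\hat{\mathbb E}\,\omega_x\kappa(Y,y)(Y'-y).$$
Let $y$ maximize $\hat s$ among the $n$ observed values of $Y$. Report
$$\hat\alpha=\hat M_2(x)^3/\hat M_3(x;x)^2,\qquad \hat q=y+\hat t(y)/\hat s(y).$$

A run that divides by zero gives an empty report. The distance between two reports is the minimum over bijections of $\max_k\max\{|\hat\alpha_k-\hat\alpha'_k|,\frac w\Delta\|\hat q_k-\hat q'_k\|\}$, and is infinite if their sizes differ.

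**Output:** a report within distance $2\eta/7$ of more than half of the reports. Project its weight vector onto the simplex in $\ell_\infty$, and each choice vector onto the simplex in $\ell_2$.

The use of three conditionally independent views follows Anandkumar et al. [2012] and its kernel version by Song et al. [2014]. Kwon and Mbakop [2021] count components by spectral thresholding. The update of $y$ is a mean-shift step, and the final selection is the metric median method [Hsu and Sabato, 2016]. The main new ingredient is the feature map.

## 3 Feature Construction Algorithm

We summarize a block by recursive medians (Section 3.1) and attach a signed weight that reduces their noise in expectation (Section 3.2). We then compare the summary with a random dictionary (Section 3.3).

### 3.1 Median Sketch

Let $\nu=\lfloor m\rho/4\rfloor$ and $v=2+2^D/\nu$. Let $J$ be the least positive integer with $2^J\ge20000\,vJ^3$. Condition (1) makes $\nu$ exceed any prescribed constant multiple of $D^2(D+\log(1/w))$. In particular, $J=O(D)$ and
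$$v\le C(2+u),\quad 15\le J\le C\log v,\quad 2^J\le40000\,vJ^3,\quad \nu\ge64J^{5/2}.\tag{2}$$

Consider a binary tree with $2^j$ nodes at each level $0\le j<D$. Put $g_j=\lfloor2^{D-j}\nu/(2J^2)\rfloor$ for $j<J$, and $g_j=0$ otherwise. Define
$$n_D=\nu,\qquad n_j=2n_{j+1}+1+2Jg_j.$$
Then $n_j\ge2^{D-j}\nu$ and $n_0\le3\cdot2^D\nu\le m$.

Compare choices by item number, breaking ties with independent uniform tags. The root receives the first $n_0$ choices of the block. A node at level $j$ takes the first $2n_{j+1}+1$ of its choices, in time order, and calls their median its *pivot*. It passes the $n_{j+1}$ smaller ones to its left child and the $n_{j+1}$ larger ones to its right child. Its other $2Jg_j$ choices are *probes*. The *sketch* of the block is
$$Z(x)=\rho\cdot\#\{\text{pivots with item number at most }x\},\qquad x\in[M].$$

### 3.2 Signed Weights

At a node of level $j<J$, write $g=g_j$ and $\ell=\ell_j=16J2^{D-j}$. Divide the probes, in time order, into $2J$ groups of size $g$. Give a probe the sign $+1$ if it is below the pivot and $-1$ otherwise. For a group with signs $b_1,\dots,b_g$, define the real quantities
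$$\hat S=\frac1{2\ell}\int_{-\ell}^{\ell}\prod_{t=1}^g\Big(1+\frac{\mathrm i\theta b_t}g\Big)d\theta,\qquad S(y)=\frac1{2\ell}\int_{-\ell}^{\ell}\Big(1+\frac{\mathrm i\theta y}g\Big)^gd\theta.$$
Let $\gamma_j=\mathbb E\,S(2\xi-1)^{2J}$, where $\xi\sim\mathrm{Beta}(n_{j+1}+1,n_{j+1}+1)$. The weight of the node is the product of its $2J$ values $\hat S$, divided by $\gamma_j$. The weight $\sigma$ of the block is the product of these node weights. Since $|\hat S|\le e^{\ell^2/(2g)}$,
$$|\sigma|\le A:=\prod_{j<\min(J,D)}\big(e^{J\ell_j^2/g_j}/\gamma_j\big)^{2^j}.$$
The polynomial $S^{2J}$ is a variant of the classical Jackson kernel, chosen to have a bounded unbiased estimator.

### 3.3 Algorithm and Properties

**Algorithm 2: Feature construction.**

1. Sketch one block from each of $L=\lceil2Aw^{-1}\log(100/w)\rceil$ decision makers. Call these sketches *seeds*.
2. Scan the seeds in order. Keep each one whose sup-distance from all previously kept seeds exceeds $9\rho$. These are the centers $c_1,c_2,\dots$.
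3. Give $c_i$ the *rank* $r_i=\#\{i'\le i:\|c_{i'}-c_i\|_\infty\le62\rho\}$.
4. For a block with sketch $Z$ and weight $\sigma$, its *cell* is the first $i$ with $\|Z-c_i\|_\infty\le18\rho$. Set $\phi=6A\sigma r_ie_i$, where $e_i$ is the $i$-th basis vector. Set $\phi=0$ if there is no cell.
5. For each center $c$, put $\mathcal N(c)=\{i:\|c_i-c\|_\infty\le31\rho\}$ and $h_c=(6A)^{-1}\sum_{i\in\mathcal N(c)}e_i/r_i$.

**Discussion.** Random seeding comes from Hu et al. [2022]. Assignment to the first nearby center resembles the partitions of Calinescu et al. [2001]. The ranks handle rare types, which may be spread over many cells: they keep $\|h_c\|$ bounded however many cells are involved.

As in Hu et al., the outputs are choice probability vectors. Replacing one by a nearest point in the closure of the logit family at most doubles its error. This optional step is not included in the running time.

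## 4 Theory of the SMS Algorithm

From now on, $B$ denotes a bound of the form $\exp(C(2+u)\log^6(2+u))$, where $C$ may change between occurrences.

**Provable Convergence.** Fix the dictionary. Let $\Phi$ be the matrix with columns $\Phi_k=\mathbb E[\phi\mid\text{type }k]$, and put $p_c(k)=\langle h_c,\Phi_k\rangle$. We need three properties.

- **Property 1.** $\mathbb E\|\phi\|^6\le B$ for a random decision maker.
- **Property 2.** $\|\Phi a\|\ge2\|a\|$ for all $a\in\mathbb R^K$.
- **Property 3.** Always $\|h_c\|\le1$ and $p_c(k)\in[0,1]$. If $\|c-F_k\|_\infty>51\rho$, then $p_c(k)\le0.01$. Every $k$ has a center with $p_c(k)\ge0.99$.

**Proposition 1.** *Assume Properties 1–3, $0<\zeta\le c_0w$ and $n\ge B\zeta^{-2}$. With probability at least $0.95$, steps 2–5 of Algorithm 1 report exactly $K$ components, and after relabeling*
$$|\hat\alpha_k-\alpha_k|\le C\zeta,\qquad\|\hat q_k-q_k\|\le C\zeta/(w\sqrt m)\qquad\text{for all }k.$$

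**Sample Complexity.** We first represent the noise in a sketch in a way that does not depend on the type. A type-$k$ choice $X$ with tag $\tau$ determines the uniform variable $U=F_k(X-1)+\tau q_{kX}$. The sketch orders choices by $U$, and almost surely $X\le x$ exactly when $U\le F_k(x)$.

Each node $I$ therefore owns a subinterval of $[0,1]$, which its pivot cuts at some relative position $\xi_I$. Given the pivot, the points passed to each child are independent and uniform on that child's interval, and are independent of the probes. Induction on the level gives two facts:

- The splits $\xi=(\xi_I)$ are independent, with law $\mathrm{Beta}(n_{j+1}+1,n_{j+1}+1)$ at level $j$.
- Given $\xi$, all probe signs are independent, and those at $I$ have mean $2\xi_I-1$.

Call the $U$-values of the pivots *knots*, and let $V_\xi(s)=\rho\cdot\#\{\text{knots}\le s\}$. Then
$$Z=V_\xi\circ F_k,$$
and the law of $(\xi,\sigma)$ does not depend on $k$. Call $\xi$ *accurate* if $|V_\xi(s)-s|\le2\rho$ on $[0,1]$.

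**Lemma 1 (Noise reduction).** *We have $1\le A\le B$. The function $\mathbb E[\sigma\mid\xi]$ is the density of a probability law $\mathbb P^*$ with respect to the law $\mathbb P$ of $\xi$. Moreover, $\mathbb P^*(\xi\text{ is accurate})\ge0.99$.*

Thus weighted averages behave as if most sketches had error at most $2\rho$, even when $T^{-1/2}$ is much larger than $\rho$.

**Lemma 2 (Geometry of sketches).** *There are a set of "regular" values of $\xi$ and a finite labeling $\lambda(\xi)$ such that:*

*(a) $\mathbb P(\xi\text{ is not regular})\le(w/6)^{21}$.*

*(b) If $\xi$ is regular and $k\ne k'$, then $\|V_\xi\circ F_k-V_\xi\circ F_{k'}\|_\infty\ge199\rho$.*

*(c) If $\xi,\xi'$ are regular and share a label, then $\|V_\xi-V_{\xi'}\|_\infty\le9\rho$.*

*(d) With $P_\lambda=\mathbb P(\lambda(\xi)=\lambda)$, we have $H:=\sum_\lambda P_\lambda^{1/12}\le B$.*

Part (d) bounds the moments of the ranks. It replaces a union bound over centers, which would cost a factor $\log(1/w)$.

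**Proposition 2.** *Algorithm 2 achieves Properties 1–3 with probability at least $0.98$.*

## 5 Conclusion

An $\epsilon$-standard MMNL model can be learned in polynomial time from $\Theta(\epsilon^{-4}\log(1/\delta))$ choices, and no smaller order suffices. Learning remains polynomial for histories of length $o(\epsilon^{-2})$. One gap remains: the power of $\log\log(1/\epsilon)$ in the shortest such history is determined only to lie between 1 and 6. The constants have not been optimized, and we make no claim about practical performance.

# A Proofs

## A.1 Proofs for Provable Convergence

We prove Proposition 1, taking $c_0\le1/100$.

**Sampling error.** Let $\Xi$ be a standard Gaussian vector in $\mathbb R^M$, and view $\psi(y)=e^{\mathrm i\sqrt m\langle\Xi,y\rangle}$ as a unit vector in $L^2$. Then $\langle\psi(y'),\psi(y)\rangle=\kappa(y',y)$. Consider the random tensors
$$W_2=\phi_1\otimes\phi_2,\quad W_3=W_2\otimes\phi_3,\quad W_4=W_2\otimes\psi(Y),\quad W_5=W_4\otimes\sqrt m\,(Y'-Y).$$
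Given type $k$, the blocks are independent and $\mathbb E\|Y-q_k\|^2\le1/m$. By Hölder's inequality and Property 1, each tensor has expected squared Hilbert norm at most $B$. By Chebyshev's inequality, all four empirical means are within $\zeta$ of their expectations with probability at least $0.96$.

A type-$k$ decision maker has $m\|Y-q_k\|^2\le2$ with probability at least $1/2$. Such a $Y$ is therefore observed for every $k$, except with probability $w^{-1}e^{-nw/2}\le0.01$. Assume that both events hold. The rest of the proof is deterministic.

**The number of types.** The matrix $M_2=\mathbb EW_2=\Phi\,\mathrm{diag}(\alpha)\Phi^\top$ has rank $K$, and its nonzero eigenvalues are at least $4w$. Weyl's inequality gives $\dim\mathcal S=K$.

Identify $\hat M_2$ with its symmetric matrix. Each $x\in\mathcal S$ equals $\hat M_2x'$ for some $x'$ with $\|x'\|\le\|x\|/(2w)$. So $x$ is within $\zeta\|x\|/(2w)$ of $M_2x'$, which lies in the range of $\Phi$. Property 2 then gives $\|\Phi^\top x\|\ge\|x\|$. We may thus use $a=\Phi^\top x\in\mathbb R^K$ as coordinates on $\mathcal S$, with $\|x\|\le\|a\|$. In these coordinates,
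$$\hat M_2(x)=\sum_k\alpha_ka_k^2+a^\top Ea,\qquad \hat M_3(x;h_c)=\sum_k\alpha_kp_c(k)a_k^2+a^\top E_ca,$$
where $E$ and $E_c$ are symmetric with norm at most $\zeta$.

Each error term has absolute value at most $0.01\sum_k\alpha_ka_k^2$. Hence $|R_c-\max_kp_c(k)|\le0.03$. By Property 3, every center with $R_c\ge0.9$ is within $51\rho$ of some $F_k$, and every $k$ has such a center. Since $\Delta\ge400\rho$, step 4 selects exactly one center per type.

**The weights.** Let $c$ be the center selected for type $k$, and let $a$ be the coordinates of $x=x_c$. Stationarity of the quotient gives
$$\alpha_{k'}(R_c-p_c(k'))a_{k'}=((E_c-R_cE)a)_{k'}.$$
For $k'\ne k$ we have $R_c-p_c(k')\ge0.89$. Also $R_c\le1.03$. It follows that
$$\sum_{k'\ne k}\alpha_{k'}^2a_{k'}^2\le9\zeta^2\|a\|^2.$$
In particular, the coordinates other than $k$ have norm at most $0.03\|a\|$. The report does not change when $x$ is rescaled, so take $a_k=1$. Then
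$$\|x\|\le\|a\|\le1.01,\qquad\max_{k'}|a_{k'}|\le1,\qquad\sum_{k'\ne k}\alpha_{k'}a_{k'}^2\le10\zeta^2/w\le\zeta.\tag{3}$$
Both $\hat M_2(x)$ and $\hat M_3(x;x)$ therefore equal $\alpha_k+O(\zeta)$. Since $\zeta\le c_0\alpha_k$, we get $\hat\alpha=\alpha_k+O(\zeta)$.

**The choice vectors.** Let $s_{k'}(y)=\mathbb E[\kappa(Y,y)\mid\text{type }k']$. We have $\kappa\le1$ and $\kappa(Y,y)\|Y-y\|\le m^{-1/2}$, so the triangle inequality gives
$$s_{k'}(y)\|q_{k'}-y\|\le2/\sqrt m.\tag{4}$$
The population versions of $\hat s(y)$ and $\hat t(y)$ are
$$\sum_{k'}\alpha_{k'}a_{k'}^2s_{k'}(y)\qquad\text{and}\qquad\sum_{k'}\alpha_{k'}a_{k'}^2s_{k'}(y)(q_{k'}-y).$$

Contracting the error in $W_4$ with $x\otimes x\otimes\psi(y)$ bounds the sampling error of $\hat s(y)$ by $O(\zeta)$. For $\hat t$, split $Y'-y=(Y'-Y)+(Y-y)$. The first part is controlled by $W_5$. The second is controlled by $W_4$, because for a unit vector $e$,
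$$m\,\kappa(Y,y)\langle Y-y,e\rangle=\langle\psi(Y),\partial_e\psi(y)\rangle,\qquad\|\partial_e\psi(y)\|=\sqrt m.$$
Each part has error $O(\zeta/\sqrt m)$. With (3) and (4), we obtain, uniformly in $y$,
$$\hat s(y)=\alpha_ks_k(y)+O(\zeta),\qquad\hat t(y)=\alpha_ks_k(y)(q_k-y)+O(\zeta/\sqrt m).$$

If $m\|y-q_k\|^2\le2$, Jensen's inequality gives $s_k(y)\ge e^{-3/2}>0.2$. For small $c_0$, the maximizer chosen in step 5 therefore satisfies $s_k(y)\ge0.1$ and $\hat s(y)\ge0.1\alpha_k$. By (4), $\|q_k-y\|\le20/\sqrt m$. Finally,
$$\|\hat q-q_k\|=\frac{\|\hat t(y)-\hat s(y)(q_k-y)\|}{\hat s(y)}\le\frac{C\zeta}{\alpha_k\sqrt m}.\qquad\square$$

## A.2 Proofs for Sample Complexity

Define the tolerances $\tau_j$ and exponents $\chi_j$ by
$$\tau_j=\frac{2^j\rho}{8J}\min\{1,2^{(J-j)/4}\},\qquad\chi_j=2^{D-j}\nu\,\tau_j^2.$$
Then $\sum_j2^{-j}\tau_j\le\rho$. For $j<J$ we have $\chi_j\ge1/(64J^2v)$. For $j\ge J$, the definition of $J$ gives $\chi_j\ge312J2^{(j-J)/2}\ge100(j+1)$.

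A level-$j$ split is the median of at least $2^{D-j}\nu$ uniform variables. Hoeffding's inequality gives, for each sign and each $t>0$,
$$\mathbb P\big(\pm(\xi_I-\tfrac12)\ge t\tau_j\big)\le e^{-2\chi_jt^2}.\tag{5}$$

We also need to track how errors in the splits move the knots. Suppose that $[x_0,x_1]$ and $[x_0',x_1']$ are cut at relative positions $\xi_I$ and $\xi_I'$. The cut points differ by at most
$$\max\{|x_0-x_0'|,|x_1-x_1'|\}+|\xi_I-\xi_I'|\,(x_1'-x_0').\tag{6}$$

### A.2.1 Proof of Lemma 1

By conditional independence of the signs, $\mathbb E[\sigma\mid\xi]$ is the product of $S(2\xi_I-1)^{2J}/\gamma_j$ over the weighted nodes. This is nonnegative and has mean one, so $A\ge1$. Under $\mathbb P^*$ the splits remain independent, and only those at levels $j<J$ change their law.

Fix such a node, and put $a=n_{j+1}$ and $y=2\xi_I-1$. By (2),
$$g\le a,\qquad\ell^2/g\le1024J^42^{D-j}/\nu,\qquad2J\ell^2/g\le a.\tag{7}$$

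Let $\bar S(y)=S(y)e^{-\ell^2y^2/g}$. Evaluating the integral defining $S$ gives
$$|S(y)|\le\frac{(1+\ell^2y^2/g^2)^{(g+1)/2}}{\ell|y|},\qquad\text{so}\qquad|\bar S(y)|\le\frac1{\ell|y|}.$$
Also $|(1+\mathrm i\theta y/g)^g-1|\le e^{|\theta y|}-1$. Hence, for $|y|\le1/(3\ell)$,
$$S(y)\ge\bar S(y)\ge(2-e^{1/3})e^{-1/9}>1/2.$$

Under $\mathbb P^*$, the density of $y$ is proportional to $\bar S(y)^{2J}$ times $(1-y^2)^ae^{2J\ell^2y^2/g}$. By (7), the latter factor is nonincreasing in $|y|$. Since $2\tau_j=4/\ell$,
$$\mathbb P^*(|\xi_I-\tfrac12|>\tau_j)\le\frac{\int_{4/\ell}^\infty(\ell y)^{-2J}dy}{4^{-J}/(3\ell)}\le12\cdot4^{-J}.$$
At the remaining levels we use (5). The $\mathbb P^*$-probability that any split exceeds its tolerance is at most
$$12\cdot2^{-J}+\sum_{j\ge J}2^{j+1}e^{-200(j+1)}<0.01.$$
If none does, compare the splits with exact bisection. By (6), the $i$-th knot is within $\sum_j2^{-j}\tau_j\le\rho$ of $i\rho$, for every $i$. So $\xi$ is accurate.

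It remains to bound $A$. Under $\mathbb P$, the variable $y$ is symmetric and unimodal, with variance $1/(2a+3)$. Chebyshev's inequality and unimodality give $\mathbb P(|y|\le t)\ge\frac12\min\{1,t\sqrt a\}$. Thus $1/\gamma_j\le2\cdot4^J\max\{1,3\ell/\sqrt a\}$. By (2) and (7),
$$\log A\le C\sum_{j<J}2^jJ(1+J^4v2^{-j})\le C(J2^J+vJ^6)\le CvJ^6.\qquad\square$$

### A.2.2 Proof of Lemma 2

Call $\xi$ regular if $|\xi_I-\frac12|\le1/(4D)$ for every $I$. Its label lists the numbers $(\xi_I-\frac12)/\tau_j$, each rounded toward zero to an integer, where $j$ is the level of $I$.

*(a)* By Hoeffding's inequality, the failure probability is at most $2^{D+1}e^{-\nu/(4D^2)}$. Condition (1) makes this at most $(w/6)^{21}$.

*(b)* For regular $\xi$, every level-$j$ interval has length between $2^{-j}/2$ and $2\cdot2^{-j}$. The same holds at depth $D$, so the knots cut $[0,1]$ into pieces with lengths in $[\rho/2,2\rho]$. Therefore
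$$(t-s)/2-\rho\le V_\xi(t)-V_\xi(s)\le2(t-s)+\rho\qquad(0\le s\le t\le1).\tag{8}$$
Apply the lower bound at an item where $F_k$ and $F_{k'}$ differ by at least $400\rho$.

*(c)* Equal labels imply $|\xi_I-\xi'_I|\le2\tau_j$. By (6), corresponding knots differ by at most $4\sum_j2^{-j}\tau_j\le4\rho$. The upper bound in (8) now gives $9\rho$.

*(d)* By independence, $H$ is a product over nodes. By (5), the factor of a level-$j$ node is at most $1+2\sum_{t\ge1}e^{-\chi_jt^2/6}$. For $j<J$ this is at most $1+768J^2v$. For $j\ge J$ it is at most $1+3e^{-16(j+1)}$. Hence
$$\log H\le2^J\log(1+768J^2v)+1\le CvJ^4.\qquad\square$$

### A.2.3 Proof of Proposition 2

**Property 3.** Since $\mathbb P^*\le A\,\mathbb P$, a seed is accurate and of type $k$ with probability at least $w/(2A)$. Also $K\le1/w$. By the choice of $L$, every type has an accurate seed with probability at least $0.99$. On this event, choose for each $k$ a center $c(k)$ within $11\rho$ of $F_k$.

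The centers indexed by $\mathcal N(c)$ are within $62\rho$ of each other. The $t$-th of them therefore has rank at least $t$, and so $\|h_c\|\le\sqrt2/(6A)$. By Lemma 1,
$$p_c(k)=\mathbb P^*\big(\text{the cell of }V_\xi\circ F_k\text{ lies in }\mathcal N(c)\big).\tag{9}$$
The event in (9) forces $\|V_\xi\circ F_k-c\|_\infty\le49\rho$. If $\|c-F_k\|_\infty>51\rho$, this is impossible for accurate $\xi$, so $p_c(k)\le0.01$.

Conversely, an accurate type-$k$ sketch is within $13\rho$ of $c(k)$. It therefore has a cell, whose center is within $31\rho$ of $c(k)$. Thus $p_{c(k)}(k)\ge0.99$.

**Property 2.** Stay on the same event, and let $G_{kk'}=p_{c(k)}(k')$. The sets $\mathcal N(c(k))$ are disjoint, so each column of $G$ sums to at most one. Hence the absolute column sums of $\mathrm{Id}-G$ are at most $0.02$. We claim that $\|G^{-1}\|\le2A$.

If $A\ge1/w$, then $K\le A$, and $\|G^{-1}\|\le\sqrt K\|G^{-1}\|_{1\to1}\le2A$.

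Suppose instead that $A<1/w$. For regular $\xi$ and fixed $c$, Lemma 2(b) shows that the event in (9) holds for at most one type. So each row of $G$ sums to at most $1+KA(w/6)^{21}\le2$. The absolute row sums of $\mathrm{Id}-G$ are then at most $1.02$. Consequently $\|\mathrm{Id}-G\|\le\sqrt{0.02\cdot1.02}<1/2$, which proves the claim.

The vectors $h_{c(k)}$ are orthogonal, and $(Ga)_k=\langle h_{c(k)},\Phi a\rangle$. Thus
$$\|a\|\le2A\|Ga\|\le2A\cdot\frac{\sqrt2}{6A}\|\Phi a\|\le\tfrac12\|\Phi a\|.$$

**Property 1.** Let $r$ be the rank of the cell of a fresh sketch, with $r=0$ if it has no cell. We show that $\mathbb Er^6\le B$, where the expectation includes the seeds. Since $\|\phi\|\le6A^2r$, Markov's inequality then gives Property 1 with probability at least $0.99$.

If $A\ge1/w$, then $r\le L\le CA^3$ and we are done. Suppose that $A<1/w$, so that $L+1\le(6/w)^3$. By Lemma 2(a), outcomes in which a seed or the fresh sketch is irregular contribute at most $(L+1)^7(w/6)^{21}\le1$ to $\mathbb Er^6$.

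Define the *class* of a sketch to be its type and label $(k,\lambda)$. This class has probability $\alpha_kP_\lambda$. Call two classes *adjacent* if they contain regular sketches within $80\rho$ of each other.

For fixed labels $\lambda,\lambda'$, adjacency is a partial matching between types. Indeed, suppose that $(k,\lambda)$ is adjacent to both $(k',\lambda')$ and $(k'',\lambda')$. By Lemma 2(c), any regular $\xi$ with label $\lambda'$ satisfies
$$\|V_\xi\circ F_{k'}-V_\xi\circ F_{k''}\|_\infty\le(9+80+9+80+9)\rho<199\rho.$$
Lemma 2(b) gives $k'=k''$. The same argument applies with the two labels exchanged.

Extend the seeds to an infinite independent sequence. Let $X_{\lambda'}$ indicate that some class with label $\lambda'$, adjacent to the class of the fresh sketch, appears in this sequence no later than the fresh sketch's class does. If the first $L$ seeds and the fresh sketch are regular, then
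$$r\le\sum_{\lambda'}X_{\lambda'}.\tag{10}$$
To see this, note that a seed in the class of the fresh sketch is within $9\rho$ of it. Once that seed has been scanned, some center is within $18\rho$ of the fresh sketch. So the center of its cell, and every center counted by $r$, appears no later than that seed. This is also true if the class does not occur among the first $L$ seeds. All counted centers are within $80\rho$ of the fresh sketch, so their classes are adjacent to its class. By Lemma 2(c), they lie in distinct classes. By the matching property, they have distinct labels. This proves (10).

A class of probability $p'$ appears no later than a class of probability $p$ with probability at most $\min\{1,p'/p\}\le\sqrt{p'/p}$. Applying Cauchy–Schwarz to each matching gives
$$\mathbb P(X_{\lambda'}=1)\le\sum_\lambda\sqrt{P_\lambda P_{\lambda'}}\sum_{k,k'\text{ matched}}\sqrt{\alpha_k\alpha_{k'}}\le H\sqrt{P_{\lambda'}}.$$
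By Minkowski's inequality, the $L^6$ norm of the sum in (10) is at most $\sum_{\lambda'}H^{1/6}P_{\lambda'}^{1/12}=H^{7/6}$. Hence $\mathbb Er^6\le H^7+1\le B$. $\square$

## A.3 Proof of Theorem 2

We use moment matching, as in Rabani et al. [2014], at several scales simultaneously. The integers $J,n_j$ below are local to this proof.

**Construction.** Fix integers $p\ge J\ge1$. Let $M=2^J$ and $n_j=2^{p-j}$. For each dyadic block $I\subseteq[M]$ of size $2^{J-j}$, where $0\le j<J$, let $\psi_I$ be $+1$ on its left half, $-1$ on its right half and $0$ elsewhere. Types are indexed by integer vectors $k=(k_I)$ with $|k_I|\le n_j/2$. Set
$$f_k=\sum_I8\epsilon2^jk_I\psi_I,\qquad q_k=(1+f_k)/M.$$
We will choose $p,J$ so that
$$8\epsilon J2^p\le1,\qquad K=\prod_{j<J}(n_j+1)^{2^j}\le\frac1{6\epsilon}.\tag{11}$$
Then $|f_k|\le1/2$. So $q_k$ is a logit vector with indicator features and coefficients in $[-1,1]$.

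The value of $F_k$ at the midpoint of $I$, minus the average of its values at the two boundaries of $I$, equals $4\epsilon k_I$. Distinct types are therefore at KS distance at least $2\epsilon$.

For even $n$, let $\mu_n(i)=(-1)^i\binom n{n/2+i}/\binom n{n/2}$. Then $|\mu_n|\le\mu_n(0)=1$, and $\sum_i\mu_n(i)i^t=0$ for $0\le t<n$. Put $\mu(k)=\prod_I\mu_{n_j}(k_I)$. Let $\alpha^0$ give weight $1/2$ to $k=0$ and share the rest equally.

By (11), the weights $\alpha^\pm=\alpha^0\pm2\eta\mu$ define two $\epsilon$-standard models. Their largest weights are $1/2\pm2\eta$, so recovery to accuracy $\eta$ distinguishes them.

Let $P^\pm$ be the two laws of one history. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-N\,\mathrm{KL}(P^+\|P^-))$. Since $\mathrm{KL}\le\chi^2$,
$$N\ge\frac{\log(1/(4\delta))}{\chi^2(P^+\|P^-)}\ge\frac{\log(1/\delta)}{3\chi^2(P^+\|P^-)}.\tag{12}$$

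**Bounding the divergence.** Suppose that $2^p\le u/1000$. Take inner products with respect to the uniform distribution on $[M]$. Since $P^-\ge\frac14q_0^{\otimes T}$,
$$\frac{\chi^2(P^+\|P^-)}{64\eta^2}\le\sum_{t=0}^T\binom Tt\Big\|\sum_k\mu(k)f_k^{\otimes t}\Big\|^2\le\sum_{k,k'}\mu(k)\mu(k')e^{T\langle f_k,f_{k'}\rangle}.$$
The $\psi_I$ are orthogonal, so $T\langle f_k,f_{k'}\rangle=\sum_I64\cdot2^jk_Ik'_I/u$. The last sum thus factors over $I$. With $n=n_j$, the factor of $I$ is
$$\sum_{t\ge n}\frac{(64\cdot2^j/u)^t}{t!}\Big(\sum_i\mu_n(i)i^t\Big)^2\le(n+1)^2\sum_{t\ge n}\Big(\frac{16e\,2^jn}u\Big)^t\le4^n\sum_{t\ge n}20^{-t}\le2^{-n}.$$
Multiplying the factors gives
$$\chi^2(P^+\|P^-)\le64\eta^2\,2^{-J2^p}.\tag{13}$$

**Choice of parameters.** If $u<2000$, take $J=p=1$. Data processing gives $\chi^2(P^+\|P^-)\le\chi^2(\alpha^+\|\alpha^-)\le C\eta^2$, and (12) proves both claims. Assume now that $u\ge2000$.

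For the first claim, take $J=1$ and the largest $p$ with $2^p\le\min\{u/1000,1/(12\epsilon)\}$. Then (11) holds. If $T<2^p$, moment matching gives $P^+=P^-$, and no $N$ suffices. Otherwise $2^p\ge u/2000$. This is clear if the first term attains the minimum. If the second does, then $T\ge2^p\ge1/(24\epsilon)$, and so $u\le24/\epsilon\le576\cdot2^p$. Now apply (12) and (13).

For the second claim, take the largest $p$ with $2^p\le u/1000$, and set $J=p$. Then
$$\log_2K\le\sum_{j<p}2^j(p-j+1)\le3\cdot2^p.$$
Since $u\le\log(1/\epsilon)$, condition (11) holds for small $\epsilon$. Also $J2^p\ge c_0u\log u$. Again (12) and (13) give the claim. $\square$

## A.4 Proof of Theorem 1 and Corollary 1

**Theorem 1.** Take $\zeta=c_0\eta/(1+\sqrt u)$ with $c_0$ small, and note that $m^{-1/2}\le\Delta\sqrt{8u}$. By Propositions 1 and 2, each run gives a report within distance $\eta/7$ of the truth with probability at least $0.9$. Since $\eta\le w$, a run needs only $L+n\le B\eta^{-2}$ decision makers.

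By Hoeffding's inequality, more than half of the $\Theta(\log(1/\delta))$ runs succeed with probability at least $1-\delta$. In that case every successful report qualifies in the final selection. Every qualifying report is within $2\eta/7$ of a successful one, and hence within $3\eta/7$ of the truth. The projections at most double this error, leaving it below $\eta$.

The signed weights require only integrals of polynomials of degree at most $T$. Step 3 is a generalized eigenvalue problem. Distances between reports are computed by bipartite matching. All other steps are sorting, comparison and averaging. The running time is therefore polynomial. $\square$

**Corollary 1.** Set $\eta=\Delta=w=\epsilon$. Part 1 follows from Theorem 1 with $u\le1/b$, together with Theorem 2. It also gives the upper bound in part 2. For the lower bound in part 2, Theorem 2 yields
$$NT\ge c_0\frac{e^{c_0u}}u\,\epsilon^{-4}\log(1/\delta)\ge c_0^2\,\epsilon^{-4}\log(1/\delta).$$

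For part 3, write $\Lambda=\log(1/\epsilon)$. If $u$ is a sufficiently small multiple of $\Lambda/\log^6\Lambda$, then (1) holds with $N\le\epsilon^{-b}$. If $u$ is a sufficiently large multiple of $\Lambda/\log\Lambda$, then $u\le\Lambda$ for small $\epsilon$, and Theorem 2 forces $N>\epsilon^{-b}$. Shorter histories cannot help, since an algorithm may always discard choices. $\square$
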